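# THE EXACT RANGE OF THE PROXIMAL PARAMETERS IN SPLIT EQUALITY MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split equality minimization and fixed point problem in real Hilbert spaces. The mappings are demicontractive and satisfy the demiclosedness condition, the objectives $f_i+g_i$ have convex summands with $\nabla f_i$ Lipschitz, and a solution is assumed to exist. The functions $g_i$ are accessed only through their proximal maps, and the $n$th evaluation has a prescribed parameter $\delta_n>0$. We give an algorithm which converges strongly to the solution nearest to a given point whenever $\sum\sqrt{\delta_n}/(1+\delta_n)=\infty$. For real-valued $g_i$ it suffices that $\sum(1+\delta_n)^{-1/2}=\infty$, and if their conjugates are also real-valued, no condition is needed. No operator norm, Lipschitz constant or demicontractivity constant has to be known. In infinite dimensions both series conditions are necessary: when the series converges, every deterministic method fails to converge, even weakly, on a quadratic problem of the corresponding class. For monotone variational inclusions the exact condition is $\sum\delta_n/(1+\delta_n^2)=\infty$.

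*AMS Mathematics Subject Classification (2010):* 47H09; 47J25; 65K05; 90C25; 41A20

*Key words and phrases:* split equality minimization problem; demicontractive mapping; proximal parameter; strong convergence; Blaschke condition

## 1. Introduction

All Hilbert spaces below are real. We write $F(T)$ for the fixed point set of a mapping $T$, $\Gamma_0(H)$ for the proper convex lower semicontinuous functions on $H$, and $g^*$ for the conjugate of $g$.

**Definition 1.1.** A mapping $T:H\to H$ with $F(T)\neq\emptyset$ is *demicontractive* with constant $k\in[0,1)$ if
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\qquad(x\in H,\ p\in F(T)).$$
We call $I-T$ *demiclosed at* $0$ if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

**Definition 1.2.** For $g\in\Gamma_0(H)$ and $\delta>0$, the point $\mathrm{Prox}_{\delta g}(x)$ is the minimizer of $g+\|\cdot-x\|^2/(2\delta)$. For a maximal monotone operator $M$ we put $J_{\delta M}=(I+\delta M)^{-1}$.

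Moudafi and Al-Shemas [15] extended the split feasibility problem of Censor and Elfving [7] to the search for fixed points of two mappings linked by $Ax=By$. Chidume, Ndambomve and Bello [8] treated demicontractive mappings. Mewomo, Ogbuisi and Okeke [14] then added two minimization problems. Given bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, their problem is to find
$$x\in F(T)\cap\operatorname{argmin}(f_1+g_1),\quad y\in F(S)\cap\operatorname{argmin}(f_2+g_2)\quad\text{with}\quad Ax=By.\tag{1.1}$$
We denote its solution set by $\Upsilon$. On $H=H_1\times H_2$ we use the notation
$$U(x,y)=(Tx,Sy),\quad G(x,y)=Ax-By,\quad f(x,y)=f_1(x)+f_2(y),\quad g(x,y)=g_1(x)+g_2(y).$$
With the same relaxation in both components, the iteration of [14] reads
$$\begin{cases}t_n=(1-\alpha_n)z_n+\alpha_nw,\qquad p_n=t_n-\gamma_nG^*Gt_n,\\ u_n=\mathrm{Prox}_{\delta_ng}(p_n-\delta_n\nabla f(p_n)),\\ z_{n+1}=(1-\zeta_n)u_n+\zeta_nUu_n.\end{cases}\tag{1.2}$$
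Theorem 3.1 of [14] asserts strong convergence for real-valued $g_i$ and an *arbitrary* positive sequence $\{\delta_n\}$, where $\alpha_n\to0$ and $\sum\alpha_n=\infty$. That assertion needs a restriction on $\{\delta_n\}$.

**Example 1.3.** Let all spaces be $\mathbb R$, and let $T=S=A=B=I$, $g_i=0$ and $f_i(x)=x^2/2$. Then $\Upsilon=\{(0,0)\}$. For $w=(u,u)$ and $z_1=(1,1)$, both components of (1.2) satisfy
$$x_{n+1}=(1-\delta_n)\big((1-\alpha_n)x_n+\alpha_nu\big).$$
If $\delta_n=5$, $u=0$ and $\alpha_n\le1/2$, then $|x_{n+1}|\ge2|x_n|$. If $\delta_n\le1$, $\sum\delta_n<\infty$ and $u=1$, then $|x_{n+1}-1|\le(1-\alpha_n)|x_n-1|+\delta_n$, so $x_n\to1$ by Lemma 2.2 below.

Several admissible ranges are known for related methods. If $\nabla f$ is $L$-Lipschitz, the classical range is a compact subset of $(0,2/L)$ [9], and an additional relaxation extends it towards $4/L$ [10]. Projective splitting accepts any compact subset of $(0,\infty)$ [12]. Linesearch methods [4, 17] dispense with $L$, but they choose the parameters themselves.

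For vanishing parameters, Brézis and Lions [5] proved weak convergence of the proximal point method under $\sum\delta_n=\infty$ for convex functions, and under $\sum\delta_n^2=\infty$ for monotone operators. Sulaver [18] recently proved strong convergence of a viscosity iteration with split demicontractive constraints, under conditions which force the same two series to diverge. For a single convex function, Güler [11] obtained convergence of the function values under $\sum\sqrt{\delta_n}=\infty$.

We ask for which sequences $\{\delta_n\}$ the conclusion of [14] can be achieved by any method at all.

**Definition 1.4.** A *method with parameters* $\{\delta_n\}$ is a deterministic rule which, at step $n$, chooses one point of $H$, receives its image under $\mathrm{Prox}_{\delta_ng}$, and outputs a point of $H$. Its choices may depend in any way on the answers received so far and on all the data except $g$.

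Assume that $\Upsilon\ne\emptyset$, that $T,S$ are demicontractive with $I-T,I-S$ demiclosed at $0$, and that the $f_i$ are convex with Lipschitz gradients. If $H_1$ is infinite dimensional, Theorems 3.1 and 3.2 give the following answer.

| Class of $g_1,g_2$ in $\Gamma_0$ | A strongly convergent method exists if and only if | For $\delta_n=n^a$ |
|---|---|---|
| all functions | $\sum\sqrt{\delta_n}/(1+\delta_n)=\infty$ | $-2\le a\le2$ |
| $g_i$ real-valued, as in [14] | $\sum(1+\delta_n)^{-1/2}=\infty$ | $a\le2$ |
| $g_i^*$ real-valued | $\sum\big(\delta_n/(1+\delta_n)\big)^{1/2}=\infty$ | $a\ge-2$ |
| $g_i$ and $g_i^*$ real-valued | no condition | all $a$ |

Thus summable parameters and unbounded parameters can both be admissible. One algorithm covers all four rows, in every dimension, and it needs to know $\delta_n$ only at step $n$. It has an inner loop, and we make no claim about its speed.

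Several ingredients are known. The outer iteration is that of [14], with vanishing parameters handled as in [18]. Our accelerated step is a strongly convex form of Güler's method (see [3, 11]), and the use of enclosing balls follows Bubeck, Lee and Singh [6]. The necessity proof combines Nemirovsky's resisting oracle [16] with the classical incompleteness of rational functions whose poles satisfy the Blaschke condition [1]. It also uses the idea of non-unique contractive extensions, due to Kreĭn [13]. The contribution of this paper is the exact classification above and its analogue for monotone inclusions (Theorem 3.5).

## 2. Preliminaries

We collect the tools used in Section 3.

**Lemma 2.1.** *For $x,y\in H$ and $\beta\in[0,1]$,*
$$\|(1-\beta)x+\beta y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2-\beta(1-\beta)\|x-y\|^2.$$

**Lemma 2.2** ([19]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If $\limsup b_n\le0$ or $\sum\alpha_n|b_n|<\infty$, then $a_n\to0$.*

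**Lemma 2.3** (see [2]). *Let $M$ be maximal monotone and $g\in\Gamma_0(H)$.*

(a) *If $f$ is convex with $L$-Lipschitz gradient, then $C=\nabla f$ is $1/L$-cocoercive, that is, $\langle Cx-Cy,x-y\rangle\ge\|Cx-Cy\|^2/L$. The minimizers of $f+g$ are the zeros of $\nabla f+\partial g$.*

(b) *If $C:H\to H$ is cocoercive, then $C+M$ is maximal monotone. Its zero set is closed and convex, and its graph is sequentially closed in the weak $\times$ strong topology.*

(c) *For $\theta>0$, $J_{M^{-1}/\theta}(q)=q-\theta^{-1}J_{\theta M}(\theta q)$. Moreover $J_{\theta\partial g}=\mathrm{Prox}_{\theta g}$ and $(\partial g)^{-1}=\partial g^*$.*

(d) *If $g$ is real-valued, then $g$ is continuous and $\partial g$ is nonempty-valued and locally bounded.*

(e) *If $N:H\to H$ is nonexpansive, then $(I+N)/2$ is the resolvent of a maximal monotone operator.*

Let $\mu$ be the probability measure $d\xi/(\pi(1+\xi^2))$ on the imaginary axis $\omega=i\xi$. The next lemma is classical in substance [1]. We prove the form that we need.

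**Lemma 2.4.** *Let $a_0,a_1,\dots$ be positive, with $a_n\ne a_0$ for $n\ge1$ and $\sum a_n/(1+a_n^2)<\infty$. Let $\varrho_0$ be a rational function, bounded at infinity, whose only pole in $\operatorname{Re}\omega\ge0$ is a simple pole at $1/a_0$. Then there is $c>0$ such that*
$$\|\varrho_0-\varrho\|_{L^2(\mu)}\ge c$$
*for every $n$ and every rational $\varrho$, bounded at infinity, for which $\varrho(\omega)\prod_{l=1}^n(1-a_l\omega)$ has no pole in $\operatorname{Re}\omega\ge0$.*

*Proof.* Put $b_n(\omega)=\prod_{l=1}^n(1-a_l\omega)/(1+a_l\omega)$, so that $|b_n|=1$ on the imaginary axis. The function $b_n(\varrho_0-\varrho)/(1+\omega)^2$ is $O(|\omega|^{-2})$ at infinity, and its only pole in the closed right half-plane is $1/a_0$. The residue theorem gives
$$\frac{2|b_n(1/a_0)|\,|\operatorname{Res}_{1/a_0}\varrho_0|}{(1+1/a_0)^2}\le\int|\varrho_0-\varrho|\,d\mu\le\|\varrho_0-\varrho\|_{L^2(\mu)}.$$
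Furthermore,
$$|b_n(1/a_0)|=\prod_{l=1}^n\Big(1-\frac{2\min\{a_0,a_l\}}{a_0+a_l}\Big).$$
No factor vanishes and the subtracted terms are summable, so these products are bounded away from zero. □

## 3. Main Result

We first describe a procedure $\mathrm{Approx}(x,\tau,\varepsilon)$ for approximating $\mathrm{Prox}_{\tau g}(x)$ within $\varepsilon$. Each of its evaluations uses the next unused term $\delta$ of the sequence $\{\delta_n\}$. Replacing $g$ by $\tau g$ and $\delta$ by $\theta=\delta/\tau$, we may describe it for $\tau=1$.

The procedure works on two *sides*, with the functions
$$h_+=g+\tfrac12\|\cdot-x\|^2,\qquad h_-=g^*+\tfrac12\|\cdot-x\|^2.$$
Both are $1$-strongly convex. Their minimizers are $\mathrm{Prox}_g(x)$ and $x-\mathrm{Prox}_g(x)$, respectively.

A parameter $\theta<1$ belongs to side $+$, and a parameter $\theta>1$ belongs to side $-$. In both cases put
$$\vartheta=\min\{\theta,1/\theta\},\qquad\lambda=\vartheta/(1-\vartheta).$$
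For $m\in H$ let $q=(1-\vartheta)m+\vartheta x$. Completing the square and using Lemma 2.3(c), we get
$$\mathrm{Prox}_{\lambda h_+}(m)=\mathrm{Prox}_{\theta g}(q)\quad(\theta<1),\qquad\mathrm{Prox}_{\lambda h_-}(m)=q-\vartheta\,\mathrm{Prox}_{\theta g}(\theta q)\quad(\theta>1).\tag{3.1}$$
So one evaluation of $\mathrm{Prox}_{\theta g}$ yields one proximal step for the function $h$ of the corresponding side.

**Procedure Approx.** Each side keeps an *accelerated state* $(y,c,\rho)$, a separate *ball state* $(c,\rho)$, and a counter $b$.

*Initialization.* With the first parameter $\theta$, compute
$$y^0=\mathrm{Prox}_{\theta g}(x),\qquad s^0=(x-y^0)/\theta,\qquad r^0=y^0+s^0-x.$$
Set $y=y^0$ on side $+$ and $y=s^0$ on side $-$. On each side set $b=0$ and, in both states, $c=y-r^0$ and $\rho=\|r^0\|$.

*Stopping rule.* As soon as some state has $\rho\le\varepsilon$, return its $c$ if it is on side $+$, and $x-c$ if it is on side $-$.

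*Step.* Take the next parameter $\theta$. If $\theta=1$, evaluate and return $\mathrm{Prox}_g(x)$. Otherwise do the following on the side to which $\theta$ belongs.

- If $\vartheta>4^{-b-1}$, update the accelerated state by
$$\beta=\sqrt\vartheta,\quad m=\frac{y+\beta c}{1+\beta},\quad y'=\mathrm{Prox}_{\lambda h}(m),\quad r=\frac{m-y'}{\lambda},$$
$$y\leftarrow y',\qquad c\leftarrow(1-\beta)c+\beta(y'-r),\qquad\rho^2\leftarrow(1-\beta)\rho^2.$$
- If $\vartheta\le4^{-b-1}$, increase $b$ by one and update the ball state by
$$y'=\mathrm{Prox}_{\lambda h}(c),\quad r=\frac{c-y'}{\lambda},\quad\beta=\frac{\rho^2}{\rho^2+2\|r\|^2},$$
$$c\leftarrow(1-\beta)c+\beta(y'-r),\qquad\rho^2\leftarrow(1-\beta/2)\rho^2.$$

**Theorem 3.1.** *Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Let $T:H_1\to H_1$ and $S:H_2\to H_2$ be demicontractive with constant $k<1$, with $I-T$ and $I-S$ demiclosed at $0$. For $i=1,2$, let $f_i:H_i\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $g_i\in\Gamma_0(H_i)$. Suppose that $\Upsilon\neq\emptyset$, that $\{\delta_n\}\subset(0,\infty)$, and that one of the following holds:*

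(C1) $\sum\sqrt{\delta_n}/(1+\delta_n)=\infty$;

(C2) *$g_1,g_2$ are real-valued and $\sum(1+\delta_n)^{-1/2}=\infty$;*

(C3) *$g_1^*,g_2^*$ are real-valued and $\sum(\delta_n/(1+\delta_n))^{1/2}=\infty$;*

(C4) *$g_1,g_2,g_1^*,g_2^*$ are real-valued.*

*For $w,z_1\in H$, generate*
$$\begin{cases}t_j=(1-\alpha_j)z_j+\alpha_jw,\\ p_j=t_j-\gamma_jG^*Gt_j,\\ u_j=\mathrm{Approx}(p_j-\tau_j\nabla f(p_j),\,\tau_j,\,\varepsilon_j),\\ z_{j+1}=(1-\zeta_j)u_j+\zeta_jUu_j.\end{cases}\tag{3.2}$$
*Here $\gamma_j=\|Gt_j\|^2/\|G^*Gt_j\|^2$ if $Gt_j\ne0$, and $\gamma_j=0$ otherwise. The numbers $\alpha_j,\zeta_j\in(0,1)$ and $\tau_j,\varepsilon_j>0$ satisfy*

(i) $\alpha_j\to0$, $\sum\alpha_j=\infty$ *and* $\varepsilon_j/\alpha_j\to0$;

(ii) $\limsup\tau_j<2/L$ *and* $\alpha_j/\tau_j^2\to0$;

(iii) $\limsup\zeta_j<1-k$ *and* $\alpha_j/\zeta_j\to0$.

*Then every call of* Approx *ends after finitely many evaluations, and $\{z_j\}$ converges strongly to the projection $P_\Upsilon w$. The choice*
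$$\alpha_j=(j+1)^{-1},\qquad\tau_j=\zeta_j=(j+1)^{-1/3},\qquad\varepsilon_j=(j+1)^{-2}$$
*satisfies* (i)–(iii) *for all $L$ and $k$.*

*Proof.* **Step 1: the output of Approx is accurate.** Fix a side, with function $h$ and minimizer $y^*$. By strong convexity, every $r\in\partial h(y')$ satisfies
$$2\big(h(y')-h(y^*)\big)+\|y'-r-y^*\|^2\le\|r\|^2.\tag{3.3}$$
We claim that the accelerated state always satisfies
$$2\big(h(y)-h(y^*)\big)+\|c-y^*\|^2\le\rho^2,\tag{3.4}$$
and that the ball state always satisfies $\|c-y^*\|\le\rho$. Since $s^0\in\partial g(y^0)$, we have $r^0\in\partial h_+(y^0)\cap\partial h_-(s^0)$. So both claims hold initially by (3.3).

In either kind of step $r\in\partial h(y')$, and by Lemma 2.1 the new centre $c'$ satisfies
$$\|c'-y^*\|^2=(1-\beta)\|c-y^*\|^2+\beta\|y'-r-y^*\|^2-\beta(1-\beta)\|c-y'+r\|^2.\tag{3.5}$$

Consider an accelerated step. We have
$$h(y')\le h(y)-\langle r,y-y'\rangle,\qquad\|c-y'+r\|^2\ge\|r\|^2+2\langle r,c-y'\rangle.$$
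Combining these with (3.3), (3.4) and (3.5) gives
$$\begin{aligned}2\big(h(y')-h(y^*)\big)+\|c'-y^*\|^2&\le(1-\beta)\rho^2+\beta^2\|r\|^2-2(1-\beta)\langle r,\,y-y'+\beta(c-y')\rangle\\&=(1-\beta)\rho^2+\big(\beta^2-2(1-\beta^2)\lambda\big)\|r\|^2.\end{aligned}$$
The equality uses $y+\beta c=(1+\beta)m$ and $m-y'=\lambda r$. Since $(1-\beta^2)\lambda=\vartheta=\beta^2$, the last term is nonpositive, and (3.4) is preserved.

In a ball step, $c-y'+r=(1+\lambda)r$ and $\beta\|r\|^2\le\rho^2/2$. Hence (3.3) and (3.5) give
$$\|c'-y^*\|^2\le(1-\beta)\rho^2+\beta^2\|r\|^2\le(1-\beta/2)\rho^2.$$
This proves both claims. Any returned point is therefore within $\varepsilon$ of $\mathrm{Prox}_{\tau g}(x)$.

**Step 2: Approx terminates.** Conditions (C1)–(C4) are unaffected by rescaling $g$, rescaling $\{\delta_n\}$, or deleting finitely many terms. Suppose that a call never stops. Then all four radii stay above $\varepsilon$, and no parameter after the first equals $1$.

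On each side, $\sum\sqrt\vartheta<\infty$ over the accelerated steps, for otherwise $\rho\to0$. Over the ball steps, $\sum\sqrt\vartheta\le\sum_{b\ge0}2^{-b-1}=1$. Consequently
$$\sum_n\min\{\theta_n,1/\theta_n\}^{1/2}<\infty,\tag{3.6}$$
which excludes (C1).

We next show that *a side whose function $h$ is real-valued receives only finitely many parameters*. Suppose that it receives infinitely many. By (3.6) their values $\vartheta$ tend to zero, so the side makes infinitely many ball steps. Index these by $i=0,1,\dots$. Since $\rho_i>\varepsilon$, we have $\sum\beta_i<\infty$, and therefore $\|r_i\|\to\infty$.

By Lemma 2.3(d) there is $\eta>0$ such that $h\le h(y^*)+1$ on the closed ball of radius $\eta$ about $y^*$. Test the subgradient inequality for $r_i\in\partial h(y_i')$ at $y^*+\eta r_i/\|r_i\|$. This gives
$$\langle r_i,c_i-y^*\rangle\ge\langle r_i,y_i'-y^*\rangle\ge\eta\|r_i\|-1,$$
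which also holds trivially if $r_i=0$. Now $c_{i+1}=c_i-\kappa_ir_i$ with $\kappa_i=\beta_i(1+\lambda_i)\le2\beta_i$, and $\kappa_i^2\|r_i\|^2\le2\beta_i\rho_0^2$. Thus
$$\|c_{i+1}-y^*\|^2\le\|c_i-y^*\|^2-2\eta\|c_{i+1}-c_i\|+(4+2\rho_0^2)\beta_i.$$
Summing shows that $\sum\|c_{i+1}-c_i\|<\infty$, so $\{c_i\}$ converges strongly.

By Lemma 2.3(d) we can choose a bounded sequence $\xi_i\in\partial h(c_i)$. Monotonicity gives $\langle\xi_i-r_i,\lambda_ir_i\rangle\ge0$, so $\|r_i\|\le\|\xi_i\|$. This contradicts $\|r_i\|\to\infty$ and proves the italicized statement.

If $g$ is real-valued, it follows that $\theta_n>1$ eventually. Then (3.6) gives $\sum\theta_n^{-1/2}<\infty$, which excludes (C2). If $g^*$ is real-valued, then $\theta_n<1$ eventually and $\sum\sqrt{\theta_n}<\infty$, which excludes (C3). Under (C4) neither side could receive infinitely many parameters, which is impossible. Hence every call stops.

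**Step 3: strong convergence.** Put $C=\nabla f$, $M=\partial g$ and $v_j=J_{\tau_jM}(p_j-\tau_jCp_j)$, so that $\|u_j-v_j\|\le\varepsilon_j$. We shall use only that $C$ is $1/L$-cocoercive and $M$ is maximal monotone.

The mapping $U$ is demicontractive with constant $k$, and $I-U$ is demiclosed at $0$. Fixed point sets of demicontractive mappings are closed and convex, so $\Upsilon$ is closed and convex. Let $z^*=P_\Upsilon w$.

Since $\langle G^*Gt_j,t_j-z^*\rangle=\|Gt_j\|^2$, the number $\gamma_j$ is well defined, and
$$\|p_j-z^*\|^2=\|t_j-z^*\|^2-\|p_j-t_j\|^2,\qquad\|Gt_j\|\le\|G\|\,\|p_j-t_j\|.\tag{3.7}$$
Write $\Delta_j=Cp_j-Cz^*$. Monotonicity of $M$ and cocoercivity of $C$ yield
$$\langle p_j-v_j,v_j-z^*\rangle\ge\tau_j\langle\Delta_j,v_j-z^*\rangle\ge\tau_j\Big(\frac{\|\Delta_j\|^2}L-\|\Delta_j\|\|v_j-p_j\|\Big)\ge-\frac{\tau_jL}4\|v_j-p_j\|^2.$$
Hence
$$\|v_j-z^*\|^2\le\|p_j-z^*\|^2-(1-\tau_jL/2)\|v_j-p_j\|^2.\tag{3.8}$$
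By Lemma 2.1 and demicontractivity,
$$\|z_{j+1}-z^*\|^2\le\|u_j-z^*\|^2-\zeta_j(1-k-\zeta_j)\|u_j-Uu_j\|^2.\tag{3.9}$$

Choose $\sigma\in(0,1]$ such that $1-\tau_jL/2\ge\sigma$ and $1-k-\zeta_j\ge\sigma$ for all large $j$. For such $j$,
$$\|z_{j+1}-z^*\|\le(1-\alpha_j)\|z_j-z^*\|+\alpha_j\big(\|w-z^*\|+\varepsilon_j/\alpha_j\big).$$
So the sequences $z_j,t_j,p_j,v_j,u_j$ are bounded, and $\|u_j-z^*\|^2\le\|v_j-z^*\|^2+K\varepsilon_j$ for some constant $K$. We also have
$$\|t_j-z^*\|^2\le(1-\alpha_j)\|z_j-z^*\|^2+2\alpha_j\langle w-z^*,t_j-z^*\rangle.$$
Together with (3.7)–(3.9), this gives, for large $j$,
$$\|z_{j+1}-z^*\|^2\le(1-\alpha_j)\|z_j-z^*\|^2+\alpha_jb_j,$$
where
$$b_j=2\langle w-z^*,t_j-z^*\rangle+\frac{K\varepsilon_j-\sigma D_j}{\alpha_j},\qquad D_j=\|p_j-t_j\|^2+\|v_j-p_j\|^2+\zeta_j\|u_j-Uu_j\|^2.$$

The sequence $\{b_j\}$ is bounded above. Suppose that $\limsup b_j>0$. Pass to a subsequence along which $b_j$ tends to this limit and $t_j\rightharpoonup\bar z$. Along it $D_j=O(\alpha_j)$, so (i)–(iii) give
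$$p_j-t_j\to0,\qquad(p_j-v_j)/\tau_j\to0,\qquad u_j-Uu_j\to0.$$
In particular $p_j-v_j\to0$, and $p_j,v_j,u_j$ all converge weakly to $\bar z$. Then $G\bar z=0$ by (3.7), and $U\bar z=\bar z$ by demiclosedness. The vectors
$$(p_j-v_j)/\tau_j+Cv_j-Cp_j\in(C+M)v_j$$
tend strongly to zero, so $0\in(C+M)\bar z$ by Lemma 2.3(b).

Thus $\bar z\in\Upsilon$ and $\limsup b_j\le2\langle w-z^*,\bar z-z^*\rangle\le0$, a contradiction. Lemma 2.2 now gives $z_j\to z^*$. □

If it outputs the most recent $z_j$ after each evaluation, (3.2) is a method in the sense of Definition 1.4. The next theorem shows that no other method has a larger range of parameters. A function is called *quadratic* here if it is one half of a closed nonnegative quadratic form, possibly taking the value $+\infty$.

**Theorem 3.2.** *Let $H_1$ be infinite dimensional. Suppose that the series in one of* (C1), (C2), (C3) *converges, and fix any method with parameters $\{\delta_n\}$. Then there is a problem* (1.1) *with the following properties.*

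- *$T=S=I$, $A=B=0$, and the $f_i$ are convex with Lipschitz gradients.*
- *The $g_i$ are quadratic. In case* (C2) *they are real-valued, and in case* (C3) *their conjugates are real-valued.*
- *The problem has exactly one solution, and the outputs of the method do not converge weakly to it.*

*Proof.* We construct two problems which have different solutions but give the same answers to the method.

Choose $\tau>0$ different from every $\delta_n$. Replacing $(\delta_n,f,g)$ by $(\delta_n/\tau,\tau f,\tau g)$ changes neither the proximal maps nor the solutions. We may therefore assume that $\delta_n\ne1$ for all $n$.

Fix orthonormal vectors $e_0,e_*\in H_1$. Take $f_1=\frac12\|\cdot-e_0\|^2$ and $f_2=g_2=\frac12\|\cdot\|^2$. The unique solution is $(\mathrm{Prox}_{g_1}(e_0),0)$, and only the first components of the queries matter.

**Step 1: a function model.** Choose $\chi$ and $a$ from the following table. The last row will be used in Section 3.1.

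| Case | $\chi(\omega)$ | $\chi(i\xi)$ | $a(\delta)$ |
|---|---|---|---|
| (C1) | $-\omega^2$ | $\xi^2$ | $\sqrt\delta$ |
| (C2) | $\omega^2/(\omega^2-1)$ | $\xi^2/(1+\xi^2)$ | $\sqrt{1+\delta}$ |
| (C3) | $1-\omega^2$ | $1+\xi^2$ | $\sqrt{\delta/(1+\delta)}$ |
| (M) | $-\omega$ | $-i\xi$ | $\delta$ |

In each row $a$ is injective, and the only zero of $1+\delta\chi$ in $\operatorname{Re}\omega\ge0$ is a simple zero at $1/a(\delta)$. Put $a_0=a(1)$ and $a_n=a(\delta_n)$ for $n\geq1$. The terms $a_n/(1+a_n^2)$ are comparable to those of the given series, so they are summable.

Regard $\mathcal L=L^2(\mu;\mathbb C)$ as a real Hilbert space, and let
$$R_n=\Big\{\frac{Q(\chi)}{\prod_{l=1}^n(1+\delta_l\chi)}:\ Q\text{ a real polynomial},\ \deg Q\le n\Big\}\subset\mathcal L.$$
Then $\dim R_n=n+1$, $R_{n-1}\subset R_n$ and $(1+\delta_n\chi)^{-1}R_{n-1}\subset R_n$. The elements of $R_n$ are admissible functions $\varrho$ in Lemma 2.4, and $\varrho_0=1/(1+\chi)$ is admissible too. Hence
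$$\frac1{1+\chi}\notin\overline{\textstyle\bigcup_nR_n}.\tag{3.10}$$
Let $\varphi_0=1,\varphi_1,\dots$ be orthonormal, with $\operatorname{span}\{\varphi_0,\dots,\varphi_n\}=R_n$.

**Step 2: the answers.** Suppose that $e_0,\dots,e_{n-1}$ and the first $n-1$ answers have been chosen. They determine the next query $q_n\in H_1$. Choose a unit vector $e_n$ orthogonal to $e_*,e_0,\dots,e_{n-1},q_1,\dots,q_n$. Write
$$q_n=\sum_{l<n}\langle q_n,e_l\rangle e_l+q_n'.$$
The vector $q_n'$ is orthogonal to every $e_l$, including those chosen later. The function
$$\psi_n=(1+\delta_n\chi)^{-1}\sum_{l<n}\langle q_n,e_l\rangle\varphi_l$$
belongs to $R_n$. We give the answer
$$y_n=\sum_{l\le n}\langle\psi_n,\varphi_l\rangle e_l+\frac{q_n'}{1+\delta_n},$$
and put $s_n=(q_n-y_n)/\delta_n$. This defines $e_n,q_n,y_n,s_n$ for all $n$.

Define a linear isometry $V:H_1\to\mathcal L\oplus H_1$ and a bounded operator $J$ on $\mathcal L\oplus H_1$ by
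$$Vx=\Big(\sum_{l\ge0}\langle x,e_l\rangle\varphi_l,\ x-\sum_{l\ge0}\langle x,e_l\rangle e_l\Big),\qquad J(\varphi,x)=\Big(\frac\varphi{1+\chi},\frac x2\Big).$$
By construction,
$$Vy_n=\Big(\psi_n,\frac{q_n'}{1+\delta_n}\Big),\qquad Vs_n=\Big(\chi\psi_n,\frac{q_n'}{1+\delta_n}\Big),$$
so $JV(y_n+s_n)=Vy_n$. Put $J_1=V^*JV$ and $E=(I-VV^*)JV$. Then
$$J_1(y_n+s_n)=y_n,\qquad E(y_n+s_n)=0,\qquad Ee_0\ne0.\tag{3.11}$$
The last relation holds because $JVe_0=(1/(1+\chi),0)$ is outside the range of $V$, by (3.10).

**Step 3: two problems with these answers.** In the three cases of the theorem, $J$ is self-adjoint and $\ell I\le J\le\ell'I$. Here $[\ell,\ell']$ is $[0,1]$ for (C1), $[\frac12,1]$ for (C2) and $[0,\frac12]$ for (C3). Since $0\le J-\ell I\le I$,
$$\|Ex\|^2=\|(I-VV^*)(J-\ell I)Vx\|^2\le\langle(J-\ell I)Vx,Vx\rangle=\langle J_1x,x\rangle-\ell\|x\|^2.$$
Consequently $J_2=J_1-E^*E$ satisfies $\ell I\le J_2\le J_1\le\ell'I$. By (3.11), $J_2(y_n+s_n)=y_n$ for all $n$, and
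$$\langle J_1e_0-J_2e_0,e_0\rangle=\|Ee_0\|^2>0.$$

For $i=1,2$, let $\Pi_i$ be the spectral measure of $J_i$, and define
$$g^{(i)}(y)=\frac12\int_{[0,1]}\Big(\frac1t-1\Big)\,d\langle\Pi_i(t)y,y\rangle,\qquad\text{where }1/0=+\infty.$$
This is a quadratic function in $\Gamma_0(H_1)$. Pointwise minimization in the spectral representation shows that $\mathrm{Prox}_{g^{(i)}}=J_i$. In case (C2), $g^{(i)}\le\frac12\|\cdot\|^2$, so $g^{(i)}$ is real-valued. In case (C3), $g^{(i)}\ge\frac12\|\cdot\|^2$, so its conjugate is real-valued.

The identity $J_i(y_n+s_n)=y_n$ means that $s_n\in\partial g^{(i)}(y_n)$, that is,
$$y_n=\mathrm{Prox}_{\delta_ng^{(i)}}(q_n).$$
By induction, the method makes the same queries and produces the same outputs for $g_1=g^{(1)}$ and for $g_1=g^{(2)}$. The two solutions $(J_1e_0,0)$ and $(J_2e_0,0)$ differ, so the outputs cannot converge weakly to both. □

In the setting of [14] we obtain the following.

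**Corollary 3.3.** *Let $H_1$ be infinite dimensional. Consider all problems* (1.1) *with $\Upsilon\ne\emptyset$, with real-valued $g_i\in\Gamma_0(H_i)$, and with $A,B,T,S,f_i$ as in Theorem 3.1. A method with parameters $\{\delta_n\}$ which converges strongly to a solution of each such problem exists if and only if*
$$\sum_n\frac1{\sqrt{1+\delta_n}}=\infty.$$
*In particular, every bounded positive sequence is admissible.*

**Remark 3.4.** If $\{\delta_j\}$ itself satisfies (ii), one may take $\tau_j=\delta_j$. Each call of Approx then has $r^0=0$ and returns the exact proximal point after one evaluation. So (3.2) reduces to (1.2), with $\gamma_n$ at the midpoint of the interval used in [14]. Theorem 3.1 therefore also proves convergence of that iteration under (i)–(iii) and identifies its limit.

### 3.1. Application to the split equality monotone variational inclusion problem

Let $C_i:H_i\to H_i$ be $1/L$-cocoercive and let $M_i$ be maximal monotone on $H_i$. We seek
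$$x\in F(T),\quad y\in F(S)\quad\text{with}\quad0\in C_1x+M_1x,\quad0\in C_2y+M_2y,\quad Ax=By.\tag{3.12}$$
Put $C=C_1\times C_2$ and $M=M_1\times M_2$. Methods are defined as in Definition 1.4, with $J_{\delta_nM}$ in place of $\mathrm{Prox}_{\delta_ng}$.

**Theorem 3.5.** *Consider the solvable problems* (3.12) *with $A,B,T,S$ as in Theorem 3.1. If*
$$\sum_n\frac{\delta_n}{1+\delta_n^2}=\infty,\tag{3.13}$$
*there is a method with parameters $\{\delta_n\}$ which converges strongly, on each of them, to the solution nearest to $w$. If* (3.13) *fails and $H_1$ is infinite dimensional, no method with these parameters converges weakly to a solution of each of them.*

*Proof.* For sufficiency we modify Approx. After rescaling to $\tau=1$, the two sides carry the $1$-strongly monotone operators
$$N_+y=My+y-x,\qquad N_-y=M^{-1}y+y-x.$$
Their zeros are $J_Mx$ and $x-J_Mx$. By Lemma 2.3(c), formula (3.1) remains valid for their resolvents.

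Each side now keeps a single state $(c,\rho)$. Compute $y^0,s^0,r^0$ as before. Start with $c=y^0$ on side $+$, $c=s^0$ on side $-$, and $\rho=\|r^0\|$. By strong monotonicity, $c$ is within $\rho$ of the zero of its side. The update
$$c\leftarrow J_{\lambda N_\pm}(c),\qquad\rho\leftarrow(1-\vartheta)\rho$$
preserves this property, because $J_{\lambda N_\pm}$ has Lipschitz constant $1/(1+\lambda)=1-\vartheta$. The stopping rule and the treatment of $\theta=1$ are unchanged.

Condition (3.13) says that $\sum\min\{\theta_n,1/\theta_n\}=\infty$, so every call stops. Step 3 of the proof of Theorem 3.1 then applies without change, with $C$ in place of $\nabla f$.

For necessity, rescale so that $\delta_n\ne1$. Take $T=S=I$, $A=B=0$, $C_1x=x-e_0$ and $C_2=M_2=I$. The unique solution is $(J_{M_1}e_0,0)$. Steps 1 and 2 of the proof of Theorem 3.2, with row (M), again give (3.11).

The operator $2J-I$ is an isometry on $\mathcal L$ and vanishes on the summand $H_1$. Therefore
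$$\|(2J_1-I)x\|^2+4\|Ex\|^2=\|(2J-I)Vx\|^2\le\|x\|^2.$$
Moreover, the range of $2J_1-I=V^*(2J-I)V$ lies in the closed span of $e_0,e_1,\dots$, so it is orthogonal to $e_*$. Define
$$J_2x=J_1x+\frac{\langle Ex,Ee_0\rangle}{\|Ee_0\|}\,e_*.$$
The two preceding facts show that $2J_1-I$ and $2J_2-I$ are nonexpansive. By Lemma 2.3(e), $J_1$ and $J_2$ are the resolvents of two maximal monotone operators.

By (3.11), both graphs contain every pair $(y_n,s_n)$, so both operators give the same answers to the method. The solutions differ, since $J_2e_0-J_1e_0=\|Ee_0\|e_*\neq0$. □

For $\delta_n=n^a$, the exact range in infinite dimensions is thus $-1\le a\le1$ for monotone inclusions, against $-2\le a\le2$ for minimization with general $g_i\in\Gamma_0(H_i)$.
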